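# A SHORT PROOF THAT GOSSIP LOWERS SHARPNESS IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workers that average parameters only with their neighbors never agree exactly, and their disagreement can move the averaged model toward lower curvature. Anonymous (2026) proved this for deep linear networks with small label noise: gossip SGD has strictly smaller expected sharpness than centralized SGD, with one initialization radius and one margin serving every horizon. We give a shorter, self-contained proof of the full theorem. To leading order, the sharpness gap is a sum of responses to single noise impulses, whose sign at a fitted point follows from a geometric series. Every remaining error is controlled by Cauchy's estimate, because the iterates stay in a fixed complex ball. The argument treats all horizons together and gives all constants in closed form.

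## 1 INTRODUCTION

Decentralized SGD lets each worker take a local gradient step and average with a few peers (Lian et al., 2017). The resulting differences among workers act as a regularizer (Zhu et al., 2023). The main theorem of Anonymous (2026, Theorem 1, stated fully as Theorem E.1) makes this a strict comparison with centralized SGD. Near any linearly stable fit of a deep linear network, small label noise of amplitude $\sigma$ gives gossip an expected sharpness advantage of at least $c_*\sigma^2/4$ after any fixed number $N\ge2$ of steps.

The difficulty is that neither $c_*$ nor the initialization radius may depend on $N$. Gradient descent does not contract along the manifold of fits, so errors can accumulate over time. The original proof follows covariance and mean-response recursions along a moving trajectory. It compares them with two different fitted references, one for late horizons and one for early horizons, and bounds the Taylor remainder by a further system of recursions.

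We avoid these comparisons by allowing the initialization and the noise to be complex. A bound on the iterates alone then bounds all their derivatives, uniformly in time.

**Our contributions.**

- **A simpler proof.** We prove the theorem under its original hypotheses from two short lemmas: a confinement estimate (Lemma B.2) and a calculation at a fit (Lemma B.3). We never differentiate the update along a moving trajectory, and we do not separate early from late horizons.
- **Closed-form constants.** The radius, the margin, and the noise threshold are each given by one formula (Theorem B.1). The threshold is proportional to $N^{-2}$.

## 2 RELATED WORK

**Sharpness in Decentralized Training.** Zhu et al. (2023) relate decentralized SGD to average-direction sharpness-aware minimization. Gu et al. (2023) derive the drift of Local SGD along a manifold of minimizers, and Wang & Johansson (2026) compute the stationary variance of worker disagreement in a linearized model. The theorem studied here is due to Anonymous (2026), whose proof is the only earlier one known to us. We keep four of its ideas and prove each again: comparing with the fit that gradient descent converges to, reordering a double sum to obtain a sign, using homogeneity to bound the sharpness gradient from below, and cancelling odd orders by symmetry of the noise.

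**Perturbation and Stability Methods.** Lucarini (2012) expresses the leading effect of weak white noise through the diagonal of a second-order response kernel. Our impulse decomposition is a discrete version of that formula. Oymak & Soltanolkotabi (2019) confine gradient descent with a potential that combines distance and residual, to which we add worker disagreement. The identity between the sharpness gradient and a third derivative of the loss underlies self-stabilization (Damian et al., 2023). Controlling derivatives of iterates through boundedness on a complex domain is classical (Milnor, 2006). MacDonald et al. (2025) use other tools from holomorphic dynamics to study gradient descent at the edge of stability.

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Model and Algorithms

Let $g(\theta)=W_D\cdots W_1\in\mathbb R$, with depth $D\ge2$ and any finite hidden widths. The vector $\theta\in\mathbb R^d$ collects all matrix entries. A sample consists of an input $x$, uniform on $\{-1,1\}$, and a label $y=px+\sigma\zeta$ with $p\ne0$. The noise $\zeta$ is independent of $x$ and satisfies $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$, and $|\zeta|\le Z$. The sample and population losses are

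$$\ell(\theta;x,y)=\tfrac12(xg(\theta)-y)^2,\qquad L_\sigma(\theta)=\tfrac12(g(\theta)-p)^2+\tfrac12\sigma^2 .$$

A *fit* is a real point with $g(\theta)=p$.

There are $m\ge2$ workers, and $J=\mathbf 1\mathbf 1^\top/m$. The mixing matrix $\mathcal W$ is nonnegative, symmetric, and doubly stochastic, with $0<\|\mathcal W-J\|_2<1$. At step $t$, worker $i$ receives $K\ge1$ samples, and $\ell_{i,t}$ denotes their average loss. All samples are independent. Starting from a common point $\theta_0$, gossip SGD and centralized SGD run

$$\theta^D_{i,t+1}=\sum_j\mathcal W_{ij}\big[\theta^D_{j,t}-\eta\nabla\ell_{j,t}(\theta^D_{j,t})\big],\qquad \theta^C_{t+1}=\theta^C_t-\frac\eta m\sum_j\nabla\ell_{j,t}(\theta^C_t).$$

With a bar denoting the worker average, the sharpness gap is

$$\Delta_N(\theta_0,\sigma)=\mathbb E\lambda_{\max}\big(\nabla^2L_\sigma(\bar\theta^D_N)\big)-\mathbb E\lambda_{\max}\big(\nabla^2L_\sigma(\theta^C_N)\big).$$

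### 3.2 One Recursion for Both Algorithms

We absorb the learning rate by setting

$$f=\sqrt\eta\,(g-p),\qquad L=\tfrac12f^2,\qquad F(\theta)=\theta-\nabla L(\theta),\qquad \lambda=\lambda_{\max}(\nabla^2L).$$

Given $P\in\{\mathcal W,J\}$ and a deterministic forcing $w=(w_0,\dots,w_{N-1})$ with $w_t=(w_{i,t})_{i\le m}$, consider

$$\theta_{i,t+1}=\sum_jP_{ij}\big[F(\theta_{j,t})+w_{j,t}\nabla f(\theta_{j,t})\big],\qquad\theta_{i,0}=\theta.\tag{1}$$

Write $\bar\theta^P_N$ for the final worker average, and define

$$G_N(\theta,w)=\lambda(\bar\theta_N^{\mathcal W})-\lambda(\bar\theta_N^J).$$

Let $\omega_{i,t}$ be the average of $x\zeta$ over the minibatch of worker $i$ at step $t$. These variables are independent, have variance $1/K$, and are bounded by $Z$. They are symmetric because $x$ is. Since $\nabla\ell=(g-p-\sigma x\zeta)\nabla g$, recursion (1) with $w=\sqrt\eta\,\sigma\omega$ is gossip SGD when $P=\mathcal W$ and centralized SGD when $P=J$. As $\nabla^2L=\eta\nabla^2L_\sigma$,

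$$\eta\,\Delta_N(\theta_0,\sigma)=\mathbb E\,G_N(\theta_0,\sqrt\eta\,\sigma\omega).\tag{2}$$

## 4 WHY ONE NEIGHBORHOOD SUFFICES: INSIGHTS FROM SINGLE IMPULSES

**Theorem 1 (Sharpness reduction, Anonymous, 2026; informal).** *Let $\theta_*$ be a fit with $0<\eta\|\nabla g(\theta_*)\|^2<2$. There are a ball about $\theta_*$ and a constant $c_*>0$ such that, for each $N\ge2$ and all sufficiently small $\sigma>0$, every initialization in the ball satisfies $\Delta_N\le-c_*\sigma^2/4$.*

Appendix B gives the precise statement, Theorem B.1, and its proof.

**From noise to impulses.** Define the response after $n$ steps to an impulse at time zero:

$$\Gamma_n(\theta)=\sum_{i=1}^m\frac{\partial^2G_n}{\partial w_{i,0}^2}(\theta,0).\tag{3}$$

Suppose the forcing vanishes except at time $t$. Until then, both algorithms follow the gradient-descent path $b_t=F^t(\theta_0)$, so they restart from the common point $b_t$ with $N-t$ steps remaining. Hence

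$$\sum_{t=0}^{N-1}\sum_{i=1}^m\frac{\partial^2G_N}{\partial w_{i,t}^2}(\theta_0,0)=\sum_{t=0}^{N-1}\Gamma_{N-t}(b_t).\tag{4}$$

The noise variables are uncorrelated, so $\sigma^2/(2K)$ times this sum is the leading term of $\Delta_N$.

**From a moving path to a fit.** The path $b_t$ converges geometrically to a fit $b_\infty$. If every $b_t$ in (4) is replaced by $b_\infty$, the sum can be computed, and it lies below a negative constant for all $N\ge2$. It remains to bound the cost of this replacement.

The functions $\Gamma_n$ are holomorphic and share one bound on one complex ball, so they share a Lipschitz constant. The cost is therefore at most a constant times $\sum_t\|b_t-b_\infty\|$. This is $O(\|\theta_0-\theta_*\|)$ for every $N$.

## 5 CONCLUSION

The horizon-independent sharpness advantage of gossip rests on two facts: the impulse responses at a fit have a negative sum, and the iterates stay near the fit under small complex perturbations. Cauchy's estimate turns the second fact into both the uniformity in the horizon and the noise threshold.

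## AI USE STATEMENT

A language model developed the argument and wrote this paper. The proof has not been formally verified.

## REPRODUCIBILITY STATEMENT

Section 3 lists the assumptions. Appendix B contains the whole proof and uses no result of Anonymous (2026).

## REFERENCES

Anonymous. The stabilizing effect of gossip in decentralized language model pre-training. Under review at ICLR 2027, 2026.

F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numerische Mathematik*, 2:137–141, 1960.

Alex Damian, Eshaan Nichani, and Jason D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *International Conference on Learning Representations*, 2023. arXiv:2209.15594.

Xinran Gu, Kaifeng Lyu, Longbo Huang, and Sanjeev Arora. Why (and when) does local SGD generalize better than SGD? In *International Conference on Learning Representations*, 2023. arXiv:2303.01215.

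Tosio Kato. *Perturbation Theory for Linear Operators*. Springer, 1995.

Xiangru Lian, Ce Zhang, Huan Zhang, Cho-Jui Hsieh, Wei Zhang, and Ji Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2017.

Valerio Lucarini. Stochastic perturbations to dynamical systems: A response theory approach. *Journal of Statistical Physics*, 146:774–786, 2012. arXiv:1103.0237.

Lachlan Ewen MacDonald, Hancheng Min, Leandro Palma, Salma Tarmoun, Ziqing Xu, and René Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2510.17506.

John Milnor. *Dynamics in One Complex Variable*. Princeton University Press, third edition, 2006.

Samet Oymak and Mahdi Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *International Conference on Machine Learning*, 2019. arXiv:1812.10004.

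Zesen Wang and Mikael Johansson. Decentralized SGD with controlled disagreement finds flatter minima, 2026. arXiv:2602.02899.

Tongtian Zhu, Fengxiang He, Kaixuan Chen, Mingli Song, and Dacheng Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. In *International Conference on Machine Learning*, 2023. arXiv:2306.02913.

## A DISCUSSION AND LIMITATIONS

**Comparison with the original proof.** The table matches each step in Anonymous (2026) with what takes its place here.

| Original step | Replacement |
|---|---|
| Covariance and mean-response recursions along a moving path (Subsection E.1) | The restart identity (4) |
| Derivative majorants and attraction of gradient descent (Subsection E.2) | Lemma B.2 |
| Sign at a fit (Subsections D.6, D.7, D.9) | Lemma B.3, for one deterministic impulse |
| Late horizons: covariance, response, and normal-component comparisons, and a crossover time (Subsection E.3) | Cauchy's estimate, giving (B.6) |
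| Early horizons: a second comparison and a smaller radius (Subsection E.4) | Not needed |
| Three majorant recursions for the remainder (Subsection E.5) | Cauchy's estimate, giving (B.7) |

**Size of the constants.** The original theorem asserts explicitly constructible constants without prescribing their values, and we have not optimized ours. In the worked example of Anonymous (2026, Subsection E.6), our margin is $c_*\approx0.09$, against $0.08$ there. Our radius and noise threshold are many orders of magnitude smaller than the values certified there, so the original estimates remain the better tool for numerical certificates.

**Scope.** We treat only the main theorem. The slow-time law and the sensitivity bound of Anonymous (2026, Theorems 2 and 3) are separate results.

## B COMPLETE STATEMENT AND PROOF

**Theorem B.1 (Sharpness reduction with closed-form constants).** *In the setting of Subsection 3.1, let $\theta_*$ be any fit, let $h_*=\|\nabla g(\theta_*)\|^2$, and suppose that $\alpha:=\eta h_*\in(0,2)$. Let $S$ be the sum of the absolute values of the coefficients of $f$, viewed as a polynomial in $\theta-\theta_*$. Put*

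$$\delta=1-\max\{|1-\alpha|,\|\mathcal W-J\|_2\},\qquad M=1+4D^4S^2,\qquad r=\frac{\delta^2}{400M},$$

*and define the positive constants*

$$c_*=\frac{(D-1)^2\alpha^3\min\{1,2-\alpha\}\,\|\mathcal W-J\|_F^2}{mK(1+\|\theta_*\|)^2},$$

$$\varepsilon_*=\min\Big\{\frac{\delta r}{20},\frac{Kc_*\delta^2r^3}{64m}\Big\},\qquad\sigma_N=\frac{r^2}{mZ^2N^2}\sqrt{\frac{\min\{1,c_*\}}{8\eta}}.$$

*Then for all $N\ge2$, all $\|\theta_0-\theta_*\|\le\varepsilon_*$, and all $0<\sigma\le\sigma_N$,*

$$\Delta_N(\theta_0,\sigma)\le-\frac{c_*}{4}\sigma^2<0.$$

### B.1 Standard Facts and Local Bounds

We use three classical facts.

- *Cauchy's estimate.* If $\varphi$ is holomorphic with $|\varphi|\le C$ on $\{|z|<\rho\}$, then $|\varphi^{(k)}(0)|\le k!\,C\rho^{-k}$.
- *Eigenvalue localization* (Bauer & Fike, 1960). If $H$ is real symmetric and $E$ is complex, each eigenvalue of $H+E$ lies within $\|E\|_2$ of an eigenvalue of $H$.
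- *Simple eigenvalues* (Kato, 1995, Chapter II). A simple eigenvalue is locally a holomorphic function of the matrix. At a real symmetric matrix with corresponding real unit eigenvector $\nu$, its derivative in direction $E$ is $\nu^\top E\nu$.

The polynomials $f,L,F$ extend to $\mathbb C^d$. Norms are Hermitian, and $\top$ does not conjugate. Let $B_\rho$ be the open ball of radius $\rho$ about $\theta_*$ in $\mathbb C^d$.

On $B_1$, the $k$th derivative of a degree-$n$ monomial in $\theta-\theta_*$ has norm at most $n^k$. Hence $\|\nabla^2f\|\le D^2S\le M$ and $\|\nabla^3L\|\le(2D)^3S^2/2\le M$ there. Set

$$\kappa=\delta/10,\qquad R=\kappa/M=40r/\delta,\qquad v_*=\nabla f(\theta_*).$$

Then $\|v_*\|^2=\alpha$ and $0<\delta\le\min\{1,\alpha,2-\alpha\}$. Throughout $B_R$,

$$\|\nabla f-v_*\|\le\kappa,\qquad\|\nabla f\|\le2,\qquad\|\nabla^2L-v_*v_*^\top\|_2\le\kappa.\tag{B.1}$$

The eigenvalues of $\nabla^2L$ therefore lie in the disjoint discs of radius $\kappa$ about $0$ and $\alpha$. By continuity from $\theta_*$, the second disc contains exactly one, counted with multiplicity. At real points it is the largest eigenvalue. Thus $\lambda$ extends holomorphically to $B_R$, with $|\lambda-\alpha|\le\kappa$.

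### B.2 The Iterates Stay in a Complex Ball

**Lemma B.2 (Confinement).**

*(a) For every $N\ge1$, the function $G_N$ is holomorphic and satisfies $|G_N|\le1$ on the complex domain $\{\theta\in B_r,\ \sum_t\|w_t\|<r\}$.*

*(b) If $\theta_0$ is real and $\|\theta_0-\theta_*\|\le\varepsilon<r$, then $b_t=F^t(\theta_0)$ converges to a fit $b_\infty$, and*

$$\|b_t-\theta_*\|\le\frac{9\varepsilon}\delta\quad(t\ge0),\qquad\sum_{t\ge0}\|b_t-b_\infty\|\le\frac{16\varepsilon}{\delta^2}.$$

*Proof.* For a worker state $(\theta_i)$, let $U$ be the matrix with rows $u_i=\theta_i-\bar\theta$. Define

$$\psi=|f(\bar\theta)|+\|U\|_F,\qquad V=\|\bar\theta-\theta_*\|+4\psi/\delta.$$

Consider one step of (1), for either choice of $P$, with forcing $w\in\mathbb C^m$. Mark the new state by $+$. We claim that if $V+2\|w\|<R$, then

$$\|\bar\theta^+-\bar\theta\|\le2\psi+2\|w\|,\qquad\psi^+\le(1-\delta/2)\psi+6\|w\|.\tag{B.2}$$

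The hypothesis places $\bar\theta$ and every $\theta_i$ in $B_R$. Let $A_*=I-v_*v_*^\top$, so that $\|A_*\|_2\le1$. By (B.1),

$$F(\theta_i)+w_i\nabla f(\theta_i)=F(\bar\theta)+A_*u_i+\xi_i,\qquad\|\xi_i\|\le\kappa\|u_i\|+2|w_i|.$$

The matrix $\Xi$ with rows $\xi_i$ thus has $\|\Xi\|_F\le\kappa\|U\|_F+2\|w\|$. Since $(I-J)P=P-J$ annihilates $\mathbf 1$, we get $U^+=(P-J)(UA_*+\Xi)$. Therefore

$$\|U^+\|_F\le(1-\delta)\|U\|_F+\kappa\psi+2\|w\|.\tag{B.3}$$

Mixing preserves the average, and $F(\bar\theta)=\bar\theta-f(\bar\theta)\nabla f(\bar\theta)$. Hence

$$\bar\theta^+-\bar\theta=-f(\bar\theta)v_*+\xi,\qquad\|\xi\|\le\kappa|f(\bar\theta)|+\|\Xi\|_F\le\kappa\psi+2\|w\|.$$

As $\|v_*\|+\kappa\le2$, this gives the first bound in (B.2), and so $\bar\theta^+\in B_R$. Integrating $\nabla f$ from $\bar\theta$ to $\bar\theta^+$ and using (B.1),

$$|f(\bar\theta^+)|\le|1-\alpha|\,|f(\bar\theta)|+\sqrt2\,\|\xi\|+\kappa\|\bar\theta^+-\bar\theta\|\le(1-\delta)|f(\bar\theta)|+4\kappa\psi+4\|w\|.$$

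Adding (B.3) and using $5\kappa=\delta/2$ proves the claim.

The two bounds in (B.2) give $V^+\le V+26\|w\|/\delta$. Initially $\psi_0\le2\|\theta-\theta_*\|$, so $V_0\le9\|\theta-\theta_*\|/\delta$. On the domain in (a), induction yields

$$V_t\le\frac9\delta\|\theta-\theta_*\|+\frac{26}\delta\sum_{k<t}\|w_k\|.\tag{B.4}$$

Indeed, (B.4) implies $V_t+2\|w_t\|<35r/\delta<R$, so the claim applies at the next step. Thus both final averages, which are polynomials in $(\theta,w)$, lie in $B_R$. It follows that $G_N$ is holomorphic and $|G_N|\le2\kappa\le1$.

For (b), take $w=0$. The first bound is (B.4). By (B.2), $|f(b_t)|=\psi_t\le2\varepsilon(1-\delta/2)^t$ and $\|b_{t+1}-b_t\|\le2\psi_t$. Hence $b_t$ converges to a fit, with $\|b_t-b_\infty\|\le(8\varepsilon/\delta)(1-\delta/2)^t$. Summing over $t$ gives the second bound. □

### B.3 Impulse Responses at a Fit

**Lemma B.3 (Negative cumulative response).** *For every fit $b\in B_r$ and every $N\ge2$,*

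$$\sum_{n=1}^N\Gamma_n(b)\le-2Kc_*.$$

*Proof.* Write

$$v=\nabla f(b),\quad Q=\nabla^2f(b),\quad h=\|v\|^2=\lambda(b),\quad c=1-h,\quad A=I-vv^\top,\quad a=\nabla\lambda(b).$$

Since $|h-\alpha|\le\kappa$, we have $h\ge0.9\alpha$ and $2-h\ge0.9(2-\alpha)$. In particular, $|c|<1$.

*The sharpness gradient.* Let $T[v,v]$ be the second derivative of $\nabla L=f\nabla f$ at $b$ along $v$. The eigenvalue derivative formula, the symmetry of $\nabla^3L$, and $f(b)=0$ give

$$ha=T[v,v]=(2hI+vv^\top)Qv.$$

Thus $\|a\|\ge2\|Qv\|$. Because $\nabla f$ is homogeneous of degree $D-1$, Euler's identity gives $Qb=(D-1)v$, and so $b^\top Qv=(D-1)h$. Consequently

$$\|a\|\ge\frac{2(D-1)h}{\|b\|}\ge\frac{2(D-1)h}{1+\|\theta_*\|}.\tag{B.5}$$

*One impulse.* The Laplacian (3) can be computed in any real orthonormal basis. Choose an eigenbasis of $\mathcal W$ containing $\mathbf 1/\sqrt m$. For a basis vector $q$ with eigenvalue $\mu$, apply the forcing $w_0=zq$ and none afterward.

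If $q=\mathbf 1/\sqrt m$, all workers remain equal, the two runs coincide, and $G_n=0$. If $q\perp\mathbf 1$, the centralized run stays at $b$, while gossip has $\theta_{i,1}=b+z\mu q_iv$. Let primes denote $z$-derivatives at $0$, and take $0^0=1$. Differentiating (1) at the fixed point $b$ gives, for $t\ge1$,

$$\theta'_{i,t}=\mu^tc^{t-1}q_iv,\qquad\bar\theta''_{t+1}=A\bar\theta''_t-\frac1m\mu^{2t}c^{2t-2}\,T[v,v],\qquad\bar\theta''_1=0.$$

Since $\bar\theta'_n=0$, we have $G_n''=a^\top\bar\theta_n''$. Solving the recursion and summing over $n$,

$$\sum_{n=1}^NG_n''=-\frac hm\sum_{t=1}^{N-1}\mu^{2t}c^{2t-2}\;a^\top\big(I+A+\dots+A^{N-1-t}\big)a.$$

*The sign.* The eigenvalues of $A$ are $1$ and $c$. If $c\ge0$, then $1+c+\dots+c^k\ge1$. If $c<0$, this sum equals $(1-c^{k+1})/(1-c)\ge(1-c^2)/(1-c)=2-h$. Each quadratic form above is therefore at least $\min\{1,2-h\}\|a\|^2$.

Keep only the term $t=1$, and sum over the basis vectors $q\perp\mathbf 1$, for which $\sum\mu^2=\|\mathcal W-J\|_F^2$. With (B.5), this gives

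$$\sum_{n=1}^N\Gamma_n(b)\le-\frac hm\min\{1,2-h\}\|a\|^2\|\mathcal W-J\|_F^2\le-4(0.9)^4Kc_*\le-2Kc_*.\qquad\square$$

### B.4 Proof of Theorem B.1

**The leading coefficient.** By Lemma B.2(a) and Cauchy's estimate in each variable $w_{i,0}$, every $\Gamma_n$ is holomorphic on $B_r$ with $|\Gamma_n|\le2m/r^2$. A second application, on discs of radius $r/2$ in $\theta$, shows that every $\Gamma_n$ is $4m/r^3$-Lipschitz on $B_{r/2}$.

By Lemma B.2(b), the points $b_t$ and $b_\infty$ lie within $9\varepsilon_*/\delta<r/2$ of $\theta_*$. Lemma B.3 and the choice of $\varepsilon_*$ then give, for every $N\ge2$,

$$\sum_{t=0}^{N-1}\Gamma_{N-t}(b_t)\le\sum_{n=1}^N\Gamma_n(b_\infty)+\frac{4m}{r^3}\sum_{t\ge0}\|b_t-b_\infty\|\le-2Kc_*+\frac{64m\varepsilon_*}{\delta^2r^3}\le-Kc_*.\tag{B.6}$$

**The remainder.** Set $\rho=r/(\sqrt m\,ZN)$, which is less than $1$ because $Z\ge1$. Since $\sum_t\|\omega_t\|\le\sqrt m\,ZN$, Lemma B.2(a) shows that $s\mapsto G_N(\theta_0,s\omega)$ is holomorphic and bounded by $1$ on $\{|s|<\rho\}$, for every realization of $\omega$. Its $k$th Taylor coefficient is a homogeneous polynomial of degree $k$ in $\omega$, and has modulus at most $\rho^{-k}$ by Cauchy's estimate. We may therefore take expectations term by term.

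The constant term is zero, because the unforced runs coincide. The odd terms have mean zero, because $\omega$ is symmetric. The entries of $\omega$ are uncorrelated with variance $1/K$, so the quadratic coefficient has mean $1/(2K)$ times the sum (4). By (B.6), this mean is at most $-c_*/2$. For $0<s\le\rho/2$, we conclude that

$$\mathbb E\,G_N(\theta_0,s\omega)\le-\frac{c_*}2s^2+\sum_{k\ge2}\Big(\frac s\rho\Big)^{2k}\le-\frac{c_*}2s^2+\frac{2s^4}{\rho^4}.\tag{B.7}$$

Take $s=\sqrt\eta\,\sigma$. The condition $\sigma\le\sigma_N$ reads $s^2\le\rho^4\min\{1,c_*\}/8$. It implies both $s\le\rho/2$ and $2s^4/\rho^4\le c_*s^2/4$. Equations (2) and (B.7) now give

$$\eta\,\Delta_N(\theta_0,\sigma)\le-\frac{c_*}4\,\eta\sigma^2,$$

and dividing by $\eta$ proves the theorem. □
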